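# Every iterate at the optimal rate: cyclic primal-dual continuation for Lipschitz penalties and bounded solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the primal-dual iteration of Chambolle–Pock and Condat–Vũ for a sum of three convex terms: a smooth one, a prox-simple one, and a Lipschitz penalty composed with a linear map. At each step the weights of all three terms are multiplied by one number from a fixed sequence, which rises and falls in cycles of doubling length. If the set of minimizers is bounded, the cost at the $n$-th iterate is then within $O(1/n)$ of its minimum, for every $n$. No averaging, momentum, anchoring or knowledge of the stopping time is used, and the order $1/n$ is optimal in high dimension. Without boundedness we lose at most a factor $\log^2 n$. The oscillation is necessary: the best worst-case rate of a monotone sequence is $n^{-3/4}$. The Lipschitz hypothesis cannot be dropped either. If the prox-simple term is Lipschitz on a bounded domain, the same analysis gives a sweep of the penalty parameters in $N$ steps whose iterates, after the first cycle, all lie within $O(N^{-1/2})$ of the Pareto frontier.

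*Keywords:* primal-dual algorithm, continuation, last iterate, anytime rate, Pareto frontier.

## 1. Introduction

This paper concerns the minimization problem
$$\min_{u\in\mathbb R^d}F(u),\qquad F(u)=f(u)+\lambda g(u)+\mu h(Au),\tag{1}$$
under these standing hypotheses:

- $f$ is convex and differentiable, with $L$-Lipschitz gradient;
- $g$ is proper, closed and convex;
- $h:\mathbb R^{d'}\to\mathbb R$ is convex and $\rho$-Lipschitz;
- $A$ is linear and $\lambda,\mu>0$;
- the set $\hat U$ of minimizers is not empty, and $F^*$ denotes the minimum.

Total variation deblurring with box constraints is a typical instance.

Following the fixed-point continuation methods of [2, 3], Loris and Rebegoldi [1] let the penalty parameters vary from step to step in the primal-dual algorithm of [4, 5, 6]. They prove convergence when $\sum_n|\lambda_n-\lambda|$ and $\sum_n|\mu_n-\mu|$ are finite. Their aim is a run whose *intermediate* iterates are all useful, and they claim no speed-up for a fixed problem. This leaves open how accurate all the iterates can be made by choosing the parameters well.

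We answer this question by varying the common scale of the three terms, which does not affect the minimizers. One primal-dual step for the function $t_nF$ reads
$$\begin{aligned}
u_n&=\operatorname{prox}_{\alpha t_n\lambda g}\big(u_{n-1}-\alpha t_n\nabla f(u_{n-1})-\alpha t_n\mu A^Tv_{n-1}\big),\\
v_n&=\operatorname{prox}_{\frac{\beta}{t_n\mu}h^*}\Big(v_{n-1}+\frac{\beta}{t_n\mu}A(2u_n-u_{n-1})\Big).
\end{aligned}\tag{2}$$
For $f=0$ this is the algorithm of [1] with $\lambda_n=t_n\lambda$ and $\mu_n=t_n\mu$. For $f\ne0$ we also multiply $f$ by $t_n$, which [1] does not do. Equivalently, (2) is the Condat–Vũ method with step lengths $\alpha t_n$ and $\beta/t_n$. Except in Theorem 4.2, we assume
$$\alpha,\beta>0,\qquad \alpha L+\alpha\beta\|A\|^2\le1,\qquad 0<t_n\le1,\qquad u_0\in\operatorname{dom}g,\qquad v_0\in\operatorname{dom}h^*.$$

A *cycle of size $T$* consists of $2T$ steps with the scales
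$$\Big(\frac1T\Big)^3,\ \Big(\frac2T\Big)^3,\ \dots,\ \Big(\frac TT\Big)^3,\ \Big(\frac TT\Big)^3,\ \dots,\ \Big(\frac2T\Big)^3,\ \Big(\frac1T\Big)^3.\tag{3}$$
The *cyclic schedule* runs cycles of size $1,2,4,8,\dots$ in succession. It depends on neither the problem nor a stopping time.

Our main result, Theorem 3.3, is that this schedule gives $F(u_n)-F^*=O(1/n)$ at every iteration when $\hat U$ is bounded, and $O(\log^2n/n)$ in general. If $\operatorname{dom}g$ has diameter $R$, suitable $\alpha,\beta$ give
$$F(u_n)-F^*\le C\,\frac{LR^2+\mu\rho\|A\|R}{n}\qquad\text{for all }n\ge1,\tag{4}$$
with an absolute constant $C$.

The second term in (4) is optimal. In high dimension, no deterministic method using $n$ products with $A$ and $A^T$ can guarantee a residual $\|Au-b\|$ below order $\|A\|R/n$ for consistent systems with a solution of norm at most $R$ ([7], [8, Theorem 1]). The first term matches the known bound for the averaged iterates [9], although momentum methods improve on it.

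We also determine what simpler schedules can do. For monotone $(t_n)$, the usual choice in continuation, the optimal worst-case exponent is $3/4$ (Theorems 4.1 and 4.2). If $h$ may encode an equality constraint, no sequence $(t_n)$ achieves $o(n^{-5/6})$ for both cost and feasibility.

With constant parameters, the rate $1/n$ holds for averages [4, 9], while the iterates and their residuals are in general limited to $n^{-1/2}$ [10, 11]. Known non-ergodic rates of order $1/n$ change the iteration, by momentum [12, 13] or anchoring [14]. Variable step ratios have mostly been analysed under bounded variation or monotonicity conditions [15, 16, 17].

Schedules tailored to a *known* stopping time accelerate a primal-dual method for linear programming [18], and they make the last iterate of the subgradient method optimal [19, 20]. For the subgradient method, no schedule is optimal at all stopping times [21]. Theorem 3.3 shows that this obstruction does not occur for (2). We know of no earlier horizon-free $O(1/n)$ bound for the iterates of (2) under these hypotheses.

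The mechanism can be described informally. The iterates oscillate around a saddle point. Lowering $t_n$ moves the oscillation into the dual variable, where the boundary of $\operatorname{dom}h^*$ removes it. The difficulty is to raise $t_n$ again without recreating it. For this we prove a discrete form of the adiabatic invariance known from mechanics, in which the Lagrangian accounts for the energy supplied by a change of scale.

Three further ideas are borrowed. The moving primal reference point in Lemma 2.3 is due to Zamani and Glineur [20]; we pair it with a dual reference point that moves backwards in time. Lemma 3.1 uses the hole-filling argument of elliptic regularity theory [22]. Cycles of doubling length appear as a heuristic in [23].

Section 2 contains estimates for general schedules, and Section 3 proves the main theorem. Section 4 treats monotone schedules and lower bounds. Section 5 returns to the Pareto frontier.

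Throughout, $h^*$ is the Fenchel conjugate and vector norms are Euclidean. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## 2. Properties of the rescaled iteration

We first normalize. Replace $f,\ \lambda g,\ h,\ A,\ v$ by
$$\alpha f,\qquad \alpha\lambda g,\qquad \alpha\mu\, h(\cdot/\sqrt{\alpha\beta}),\qquad \sqrt{\alpha\beta}\,A,\qquad \mu\sqrt{\alpha/\beta}\,v .$$
This multiplies $F$ by $\alpha$ and turns (2) into the same iteration with $\alpha=\beta=\lambda=\mu=1$. Now $L+\|A\|^2\le1$, and $\operatorname{dom}h^*$ has diameter at most
$$D=2\mu\rho\sqrt{\alpha/\beta}.$$

Next, divide $u$ and $v$ by some $s>D$ and replace each function $\phi$ by $s^{-2}\phi(s\,\cdot)$. The iteration, $A$ and $L$ are unchanged. Distances are divided by $s$ and function values by $s^2$. All lemmas refer to this normalized setting, in which $\operatorname{dom}h^*$ has diameter at most $1$.

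Put
$$\mathcal L(u,v)=f(u)+g(u)+\langle Au,v\rangle-h^*(v),\qquad \mathcal L_n=\mathcal L(u_n,v_n).$$
Since $h$ is finite, $F(u)=\max_v\mathcal L(u,v)$ with the maximum attained, and each $\hat u\in\hat U$ is part of a saddle point $(\hat u,\hat v)$.

The quadratic form $Q(a,b)=\|a\|^2-2\langle Aa,b\rangle+\|b\|^2$ is the square of a seminorm, and
$$Q(a,b)\ge\|b-Aa\|^2+L\|a\|^2,\qquad Q(a,b)\ge\|a-A^Tb\|^2,\qquad \big|\|a\|-\|b\|\big|\le\sqrt{Q(a,b)}\le\|a\|+\|b\|.\tag{5}$$
We write $B$ for its bilinear form, and we set
$$d_n=u_n-u_{n-1},\qquad w_n=t_n(v_n-v_{n-1}),\qquad q_n=w_n-Ad_n,\qquad e_n=Q(d_n,w_n).$$
The two proximal steps say that
$$\xi_n:=-d_n/t_n-\nabla f(u_{n-1})-A^Tv_{n-1}\in\partial g(u_n),\qquad Au_n-q_n\in\partial h^*(v_n).\tag{6}$$

The first lemma collects standard facts (compare [9]).

**Lemma 2.1.** *For $n\ge1$, $z\in\operatorname{dom}g$ and $y\in\operatorname{dom}h^*$,*
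$$2t_n\big[\mathcal L(u_n,y)-\mathcal L(z,v_n)\big]\le Q\big(u_{n-1}-z,\,t_n(v_{n-1}-y)\big)-Q\big(u_n-z,\,t_n(v_n-y)\big).\tag{7}$$
*The function $\mathcal L(\cdot,v_n)$ has a subgradient $p_n$ at $u_n$, and*
$$\|p_n\|\le2\sqrt{e_n}/t_n,\qquad \|q_n\|\le\sqrt{e_n},\qquad F(u_n)\le\mathcal L_n+\sqrt{e_n}.\tag{8}$$
*For $\hat u\in\hat U$, with $t_0=0$,*
$$\|u_n-\hat u\|\le\|u_0-\hat u\|+t_n+\sum_{k=1}^n|t_k-t_{k-1}|.\tag{9}$$

*Proof.* By (6), convexity and the descent lemma, the left side of (7) is at most
$$-2B\big((d_n,w_n),(u_n-z,t_n(v_n-y))\big)+t_nL\|d_n\|^2.$$
This equals the right side of (7) plus $t_nL\|d_n\|^2-e_n$, which is nonpositive by (5).

Take $p_n=(A^Tw_n-d_n)/t_n+\nabla f(u_n)-\nabla f(u_{n-1})$. The first two bounds in (8) follow from (5) and $L\le1$. The third follows from $\mathcal L(u_n,y)\le\mathcal L_n+\langle q_n,y-v_n\rangle$.

For $(z,y)=(\hat u,\hat v)$, the left side of (7) is nonnegative. Hence $\sqrt{Q(u_n-\hat u,t_n(v_n-\hat v))}$ increases by at most $|t_n-t_{n-1}|$ at step $n$, which gives (9). ∎

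The next lemma compares two consecutive steps. Part (b) is the adiabatic estimate. In it, the first-order effect of raising $t_n$ appears as an increment of the Lagrangian, so that it can be summed by parts.

**Lemma 2.2.** *For $n\ge1$ put $\delta_n=q_{n+1}-q_n$, $\ \sigma_n=\langle Ad_{n+1}-\delta_n,w_{n+1}\rangle$ and $E_n=e_n/t_n$.*

*(a) One has $\sigma_n\ge0$, $\ \|d_{n+1}\|\le2(t_{n+1}/t_n)\sqrt{e_n}$, and*
$$e_{n+1}+\|\delta_n\|^2+2\sigma_n\le e_n+2(1-t_n/t_{n+1})\|d_{n+1}\|^2,\tag{10}$$
$$t_{n+1}(\mathcal L_{n+1}-\mathcal L_n)\le-(1-t_{n+1}L/2)\|d_{n+1}\|^2+\langle w_{n+1}-\delta_n,w_{n+1}\rangle.\tag{11}$$
*In particular, $e_{n+1}\le e_n$ whenever $t_{n+1}\le t_n$.*

*(b) If $\eta_n:=t_{n+1}/t_n-1$ lies in $[0,7]$, then $\mathcal L_{n+1}-\mathcal L_n\le CE_n$ and*
$$E_{n+1}\le\big(1+C\eta_n^2+C(t_{n+1}-t_n)\big)E_n+\eta_n(\mathcal L_n-\mathcal L_{n+1}).\tag{12}$$

*Proof.* We omit the index $n$ and use a prime for $n+1$. Put $\gamma=1-t/t'$ and $\kappa=\nabla f(u_n)-\nabla f(u_{n-1})$.

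(a) By (6), monotonicity of $\partial h^*$ gives $\sigma\ge0$, and monotonicity of $\partial g$ gives
$$\langle d-A^Tw-t\kappa,\,d'\rangle\ge(t/t')\|d'\|^2.$$
Both $\|d-A^Tw\|$ and $t\|\kappa\|$ are at most $\sqrt e$, which proves the bound on $\|d'\|$.

With $x=(d,w)$, the same inequality yields
$$B(x,x')-e'=\langle d-A^Tw,d'\rangle-\|d'\|^2+\sigma\ \ge\ t\langle\kappa,d'\rangle-\gamma\|d'\|^2+\sigma.$$
Twice the left side equals $e-e'-Q(x'-x)$. By (5), $Q(x'-x)\ge\|\delta\|^2+L\|d'-d\|^2$. The cocoercivity inequality $L\langle\kappa,d\rangle\ge\|\kappa\|^2$ implies $2t\langle\kappa,d'\rangle\ge-L\|d'-d\|^2$. Together these give (10).

For (11), use the descent lemma, the subgradient $\xi'$ of $g$ at $u_{n+1}$, and the subgradient $Au_n-q$ of $h^*$ at $v_n$:
$$\mathcal L'-\mathcal L\le\langle\xi'+\nabla f(u_n)+A^Tv_n,d'\rangle+\tfrac L2\|d'\|^2+\langle Ad'+q,w'\rangle/t'.$$
The first inner product is $-\|d'\|^2/t'$, and $Ad'+q=w'-\delta$.

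(b) Part (a) gives $\|d'\|^2+e'+\|\delta\|^2\le Ce$, and hence $\|w'\|^2=\|q'+Ad'\|^2\le Ce$. The bound on $\mathcal L'-\mathcal L$ now follows from (11).

The definitions of $e'$ and $\sigma$ give $\|w'\|^2=e'-\|d'\|^2+2\sigma+2\langle\delta,w'\rangle$. Substituting this in (11) and using $L\|d'\|^2\le e'$, we get
$$2\|d'\|^2\le t'(\mathcal L-\mathcal L')+(1+t'/2)e'+2\sigma+\langle\delta,w'\rangle.$$
Insert this in (10). Since $0\le\gamma<1$ and $\gamma\langle\delta,w'\rangle\le\|\delta\|^2+\gamma^2\|w'\|^2/4$,
$$(1-\gamma)e'\le e+\gamma t'(\mathcal L-\mathcal L')+\tfrac12\gamma t'e'+\tfrac14\gamma^2\|w'\|^2.$$
Divide by $t=(1-\gamma)t'$. As $\gamma t'=t'-t=\eta t$ and $\gamma\le\eta$, this is (12). ∎

The last lemma of this section deals with a stretch of non-increasing scales.

**Lemma 2.3.** *Let $0\le a<N$, and suppose that $t_n\le t_{n-1}\le8t_n$ for $a+2\le n\le N$. For $H\ge0$ put*
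$$m_n=H+\sum_{k=n}^Nt_k,\qquad\theta_n=\frac{t_n}{m_n},\qquad V=\frac{t_N^2}{m_N}+\sum_{n=a+2}^N\frac{(t_{n-1}-t_n)^2}{t_{n-1}}.$$
*Let $z\in\operatorname{dom}g$. If $H=0$, then*
$$F(u_N)-F(z)+\frac3{16}\sum_{n=a+1}^{N-1}\frac{\theta_n}{m_{n+1}}\|u_n-u_N\|^2\le\frac9{16}\frac{\|u_a-z\|^2}{m_{a+1}}+CV.\tag{13}$$
*If $H>0$, then*
$$F(u_N)-F(z)\le\frac9{16}\frac{\|u_a-z\|^2}{m_{a+1}}+CV+C\frac{He_N}{t_N^2}+\sqrt{e_N}.\tag{14}$$

*Proof.* For $a+2\le n\le N$ we have $m_n=(1-\theta_{n-1})m_{n-1}$ and $m_{n-1}\le9m_n$. Therefore
$$\begin{aligned}
\frac{t_n^2}{m_n}-\frac{t_{n-1}^2}{m_{n-1}}&\ge t_{n-1}\theta_{n-1}^2-18\,\theta_{n-1}(t_{n-1}-t_n)\\
&\ge\frac12t_{n-1}\theta_{n-1}^2-162\,\frac{(t_{n-1}-t_n)^2}{t_{n-1}}.
\end{aligned}$$
Summing, and using $t_N\theta_N^2\le t_N^2/m_N$, we obtain
$$\frac{t_{a+1}^2}{m_{a+1}}+\sum_{n=a+1}^Nt_n\theta_n^2\le CV.\tag{15}$$

Fix $y\in\operatorname{dom}h^*$. Define primal reference points forwards from $z_a=z$, and dual ones backwards from $y_N=y$:
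$$z_n=(1-\theta_n)z_{n-1}+\theta_nu_n,\qquad y_{n-1}=(1-\theta_n)y_n+\theta_nv_n.$$
Put $X_n=u_n-z_{n-1}$, $\ Y_n=v_n-y_n$ and
$$W_n=(X_n,t_nY_n),\qquad Z_n=\big(u_{n-1}-z_{n-1},\,t_n(v_{n-1}-y_n)\big).$$
Convexity in $u$, concavity in $v$ and (7) give
$$\mathcal L(z_n,y_n)-\mathcal L(z_{n-1},y_{n-1})\le\theta_n\big[\mathcal L(u_n,y_n)-\mathcal L(z_{n-1},v_n)\big]\le\frac{Q(Z_n)-Q(W_n)}{2m_n}.\tag{16}$$

For $n\ge a+2$ we have $v_{n-1}-y_n=Y_{n-1}+\theta_nY_n$. Since each $\|Y_k\|\le1$, it follows that
$$Z_n=(1-\theta_{n-1})W_{n-1}+(0,b_n),\qquad\|b_n\|\le t_{n-1}-t_n+\theta_{n-1}t_{n-1}+\theta_nt_n.$$
For $0<\theta<1$, Young's inequality gives
$$Q\big((1-\theta)W+(0,b)\big)\le(1-\theta)(1-\theta/2)Q(W)+2\|b\|^2/\theta.$$
Consequently
$$\frac{Q(Z_n)}{2m_n}\le\Big(1-\frac{\theta_{n-1}}2\Big)\frac{Q(W_{n-1})}{2m_{n-1}}+\frac{9\|b_n\|^2}{t_{n-1}}.$$
By (15), the last terms add up to at most $CV$. By (5) we also have
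$$Q(W_n)\ge\tfrac34\|X_n\|^2-3t_n^2,\qquad Q(Z_{a+1})\le\tfrac98\|u_a-z\|^2+9t_{a+1}^2.$$
Now sum (16), and use (15) and $\mathcal L(z,y_a)\le F(z)$. The result is
$$\mathcal L(z_N,y)-F(z)+\frac3{16}\mathcal X\le\frac9{16}\frac{\|u_a-z\|^2}{m_{a+1}}+CV,\tag{17}$$
where
$$\mathcal X=\sum_{n=a+1}^{N-1}\frac{\theta_n}{m_n}\|X_n\|^2+\frac{\|X_N\|^2}{m_N}.$$

If $H=0$, then $z_N=u_N$, and we choose $y$ with $\mathcal L(u_N,y)=F(u_N)$. For $a<n<N$, the identity for the squared norm of a convex combination gives
$$\frac{\|z_n-u_N\|^2}{m_{n+1}}+\frac{\theta_n}{m_n}\|X_n\|^2=\frac{\|z_{n-1}-u_N\|^2}{m_n}+\frac{\theta_n}{m_{n+1}}\|u_n-u_N\|^2.$$
Summing shows that $\mathcal X$ is at least the sum in (13), which proves (13).

If $H>0$, we choose $y=v_N$. Here $\|u_N-z_N\|^2/H=(1-\theta_N)\|X_N\|^2/m_N\le\mathcal X$. By (8),
$$F(u_N)\le\mathcal L(z_N,v_N)+\|p_N\|\,\|u_N-z_N\|+\sqrt{e_N}\le\mathcal L(z_N,v_N)+\tfrac3{16}\mathcal X+\tfrac43H\|p_N\|^2+\sqrt{e_N}.$$
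Together with (17), this proves (14). ∎

## 3. A cyclic continuation algorithm

To control the rising half of a cycle, we need more than a small cost at its starting point. The cost must also be unable to drop much *near* that point. We call $u\in\operatorname{dom}g$ *$(K,T)$-settled* if
$$F(u)-F(z)\le\frac KT\Big(\min\{1,\|u-z\|\}^{1/2}+\frac1T\Big)\qquad\text{for all }z\in\operatorname{dom}g.\tag{18}$$
In particular, $F(u)-F^*\le2K/T$. The next two lemmas show that each cycle ends at a settled point, and that a cycle started at a settled point is accurate throughout.

**Lemma 3.1.** *Suppose that the last $T$ steps of a cycle of size $T$ start from a primal point within distance $1$ of $\hat U$. Then the final primal iterate is $(K_0,T)$-settled, where $K_0$ is absolute.*

*Proof.* For $0\le j\le T$, let $x_j$ be the primal iterate when $j$ steps remain, so that $x_0$ is the final one. For $j\ge1$ put
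$$\bar m_j=\sum_{i=1}^j\frac{i^3}{T^3}=\frac{j^2(j+1)^2}{4T^3},\qquad\bar\theta_j=\frac{4j}{(j+1)^2},\qquad r_j=\frac{\|x_j-x_0\|^2}{\bar m_j},\qquad I_j=\sum_{i=1}^{j-1}\bar\theta_{i+1}r_i.$$
Apply (13) to the last $j$ steps. There $V\le Cj^2/T^3$, so
$$F(x_0)-F(z)+\frac3{16}I_j\le\frac9{16}\frac{\|x_j-z\|^2}{\bar m_j}+C\frac{j^2}{T^3}.\tag{19}$$
We use (19) three times.

First take $j=T$, with $z$ the minimizer nearest to $x_T$. This gives
$$F(x_0)-F^*\le C/T,\qquad I_T\le C/T.\tag{20}$$

Second, take $z=x_0$. This gives $I_j\le3r_j+Cj^2/T^3$. Since $I_{j+1}=I_j+\bar\theta_{j+1}r_j$, it follows that
$$(1+\bar\theta_{j+1}/3)\,I_j\le I_{j+1}+Cj/T^3\qquad(1\le j<T).$$
As $\bar\theta_i=4/i+O(i^{-2})$, we have $\prod_{i=j+1}^l(1+\bar\theta_i/3)\ge c\,(l/j)^{4/3}$. Iterating the last inequality and using (20),
$$I_j\le C\Big(\frac jT\Big)^{4/3}I_T+C\sum_{l=j}^{T-1}\Big(\frac jl\Big)^{4/3}\frac l{T^3}\le\frac CT\Big(\frac jT\Big)^{4/3}.$$

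Third, let $z\ne x_0$ be any point of $\operatorname{dom}g$. Put $\ell=\|x_0-z\|$ and $j=\lceil T\ell^{3/8}\rceil$. If $j>T/2$, then $\ell^{3/8}+1/T>1/2$, and (18) follows from (20).

Otherwise $\ell\le1$ and $2j\le T$. Since $\sum_{i=j}^{2j-1}\bar\theta_{i+1}\ge8/9$, some $i\in[j,2j)$ satisfies
$$r_i\le\tfrac98I_{2j}\le C(j/T)^{4/3}/T.$$
Apply (19) with this index, using $\|x_i-z\|^2\le2\|x_i-x_0\|^2+2\ell^2$:
$$F(x_0)-F(z)\le\frac CT\Big[\Big(\frac jT\Big)^{4/3}+\ell^2\Big(\frac Tj\Big)^4\Big]\le\frac CT\Big(\ell^{1/2}+\frac1T\Big).$$
The last step uses $\ell^{3/8}\le j/T\le\ell^{3/8}+1/T$. ∎

**Lemma 3.2.** *Start a cycle of size $T$ from a $(K,T)$-settled point $u_0$ and any $v_0\in\operatorname{dom}h^*$. Then*
$$F(u_j)-F^*\le C/T,\qquad e_j\le C/T^2\qquad(1\le j\le2T),$$
*where $C$ depends only on $K$.*

*Proof.* In this proof, constants may depend on $K$.

*The first step.* Apply (7) with $n=1$, $z=u_0$ and a point $y$ that maximizes $\mathcal L(u_1,\cdot)$. With (5), this gives
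$$F(u_1)\le F(u_0)+t_1/2,\qquad\|d_1\|^2\le4t_1^2+4t_1\big(F(u_0)-F(u_1)\big).\tag{21}$$
Recall that $t_1=T^{-3}$. By (18), the last bracket is at most $2K/T$, so $\|d_1\|\le C/T^2$. A second use of (18) then bounds the bracket by $C/T^2$. Hence $\|d_1\|^2\le Ct_1/T^2$. As $\|w_1\|\le t_1$, we obtain $E_1\le C/T^2$.

*The rising half.* Put
$$M=\max\Big\{1,\ T^2\max_{j\le T}E_j\Big\}.$$
We claim that $M\le C$. For $j\le T$ we have $e_j\le t_jM/T^2$. Lemma 2.2(a) and the bound on $d_1$ then give $\|d_j\|\le C\sqrt{t_jM}/T$. Summing,
$$\|u_j-u_0\|\le C(j/T)^{5/2}\sqrt M.$$
Let $\Delta_j=\mathcal L_1-\mathcal L_j$. By (21), (8) and (18),
$$\Delta_j\le\frac{t_1}2+F(u_0)-F(u_j)+\sqrt{e_j}\le\frac CT\Big[\Big(\frac jT\Big)^{5/4}\sqrt M+\frac1T\Big].\tag{22}$$

The numbers $\eta_j=(1+1/j)^3-1$ satisfy $\eta_j\le7/j$ and $0\le\eta_{j-1}-\eta_j\le C/j^2$. For $2\le n\le T$, summation by parts and (22) give
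$$\sum_{j=1}^{n-1}\eta_j(\mathcal L_j-\mathcal L_{j+1})=\eta_{n-1}\Delta_n+\sum_{j=2}^{n-1}(\eta_{j-1}-\eta_j)\Delta_j\le\frac{C\sqrt M}{T^2}.$$
Here we used $\sum_{j\le T}j^{-2}(j/T)^{5/4}\le4/T$. This is the point at which (18) is needed in place of a bound on $F(u_0)-F^*$.

Summing (12), we obtain
$$E_n\le\frac{C\sqrt M}{T^2}+\sum_{j=1}^{n-1}c_jE_j,\qquad c_j=C\big(\eta_j^2+t_{j+1}-t_j\big).$$
Since $\sum_{j<T}c_j\le C$, the discrete Gronwall inequality gives $M\le C\sqrt M$. This proves the claim.

Thus $e_j\le E_j\le C/T^2$ for $j\le T$. Lemma 2.2(b) now shows that $\mathcal L_j\le\mathcal L_1+C/T$. By (8) and (21),
$$F(u_j)\le F(u_0)+C/T\le F^*+C/T\qquad(j\le T).$$

*The falling half.* Let $T<N\le2T$. By Lemma 2.2(a), $e_N\le e_T\le C/T^2$. Apply (14) with $a=T$, $z=u_T$ and $H=Tt_N^2$. Then $V\le C/T$ and $He_N/t_N^2\le C/T$. Therefore $F(u_N)\le F(u_T)+C/T$. ∎

We now state the main result in the original variables.

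**Theorem 3.3.** *Under the assumptions of Section 1, run (2) with the cyclic schedule. Put*
$$R_n=\max_{k\le n}\operatorname{dist}(u_k,\hat U),\qquad\Theta_n=\frac{R_n^2}\alpha+\frac{\mu^2\rho^2}\beta.$$
*Then, for every $n\ge1$,*
$$F(u_n)-F^*\le\frac{C\,\Theta_n}n,\tag{23}$$
*and*
$$\operatorname{dist}\big(Au_n,\partial h^*(v_n)\big)\le\frac{C\sqrt{\Theta_n/\beta}}n,\qquad\operatorname{dist}\big(0,\nabla f(u_n)+\lambda\partial g(u_n)+\mu A^Tv_n\big)\le\frac{C\sqrt{\Theta_n/\alpha}}{n\,t_n}.\tag{24}$$
*Moreover:*

1. *$R_n\le\operatorname{diam}(\operatorname{dom}g)$.*
2. *$R_n\le R_0+4\mu\rho\sqrt{\alpha/\beta}\,\log_2(n+1)$.*
3. *If $\hat U$ is bounded, then $\sup_nR_n<\infty$, so that $F(u_n)-F^*=O(1/n)$.*

*Proof.* Fix $n$ and normalize with $s>\max\{R_n,D\}$. We show that $F(u_n)-F^*\le C/n$ and $e_n\le C/n^2$ in the normalized variables.

For $n=1,2$ we have $t_n=1$. Apply (7) with $z$ the minimizer nearest to $u_{n-1}$ and $y$ maximizing $\mathcal L(u_n,\cdot)$. This gives $F(u_n)-F^*\le2$ and $\|u_n-z\|\le3$. Hence $\|d_n\|\le4$ and $e_n\le25$.

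Any later step $n$ belongs to a cycle of size $T\ge2$, and $n\le4T$. By Lemma 3.1, the preceding cycle ends at a $(K_0,T/2)$-settled point. Such a point is $(4K_0,T)$-settled, so Lemma 3.2 gives both bounds.

Use (8), undo the normalization, and let $s$ decrease to $\max\{R_n,D\}$. This proves (23) and (24).

Statement 1 is immediate. At most $\log_2(n+1)$ cycles have begun by step $n$. Each contributes at most $2$ to $t_n+\sum_k|t_k-t_{k-1}|$, so statement 2 follows from (9) with $s\downarrow D$.

By statement 2 and (23), the sequence $F(u_n)$ is bounded. If $\hat U$ is bounded, so are all sublevel sets of $F$ [24, Corollary 8.7.1]. This proves statement 3. ∎

Some special cases are worth recording.

- Suppose that $\operatorname{dom}g$ has diameter $R$ and that $R$, $\rho$ and $\|A\|$ are positive. The choice $\beta=\mu\rho/(R\|A\|)$, $1/\alpha=L+\beta\|A\|^2$ turns (23) into (4). This covers both deblurring models of [1].
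- For $f=0$, only the sequences $\lambda_n,\mu_n$ distinguish (2) from the Chambolle–Pock algorithm. The boundary case $\alpha\beta\|A\|^2=1$ is allowed. With $A=\mathrm{Id}$ it gives a Douglas–Rachford method with variable step length.
- Suppose that $\hat U$ is bounded, and fix $\varepsilon\in(0,1)$. In each cycle, $t_n\ge\varepsilon^3$ on a fraction at least $1-\varepsilon$ of the steps. On those steps, (24) bounds the full primal-dual optimality residual by $O(1/n)$, with a constant depending on $\varepsilon$. Averaging does not guarantee this order for the residual [25].

## 4. Relation to monotone continuation

A decreasing scale already improves on a constant one.

**Theorem 4.1.** *Under the assumptions of Section 1, the choice $t_n=n^{-1/4}$ gives, for every $n\ge1$,*
$$F(u_n)-F^*\le\frac C{n^{3/4}}\Big(\frac{\operatorname{dist}(u_0,\hat U)^2}\alpha+\frac{\mu^2\rho^2}\beta\Big).$$

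*Proof.* Let $\hat u$ be the minimizer nearest to $u_0$, and normalize so that $\|u_0-\hat u\|\le1$. By (9), $\|u_n-\hat u\|\le3$. The sequence $(e_n)$ is non-increasing. As in the proof of Theorem 3.3, $e_1\le25$ and $F(u_1)-F^*\le2$.

In the notation of the proof of Lemma 2.2, $\|w'\|^2=\langle q',w'\rangle+\sigma+\langle\delta,w'\rangle$. Hence
$$\|w'\|^2\le2\langle q',w'\rangle+2\sigma+\|\delta\|^2.$$
Inequality (11) gives $2\|d'\|^2\le4t'(\mathcal L-\mathcal L')+6\|w'\|^2+2\|\delta\|^2$. Also $e'\le2\|d'\|^2+2\|w'\|^2$, and $\|\delta\|^2+2\sigma\le e-e'$ by (10). Combining these,
$$\frac{e_{k+1}}{t_{k+1}}\le4(\mathcal L_k-\mathcal L_{k+1})+16\langle q_{k+1},v_{k+1}-v_k\rangle+10\,\frac{e_k-e_{k+1}}{t_{k+1}}.$$

Let $N\ge2$ and $a=\lfloor N/2\rfloor$, and sum over $a\le k<N$. By (8),
$$\mathcal L_a-F^*\le3\|p_a\|\le6\sqrt{e_a}/t_a,\qquad F^*-\mathcal L_N\le\sqrt{e_a}.$$
Since $\sum_{k\ge a}\|\delta_k\|^2\le e_a$, summation by parts gives
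$$\sum_{k=a}^{N-1}\langle q_{k+1},v_{k+1}-v_k\rangle\le\|q_N\|+\sum_{k=a+1}^{N-1}\|\delta_k\|\le2\sqrt{Ne_a}.$$
It follows that $N^{5/4}e_N\le C\sqrt{Ne_a}$. The numbers $\chi_N=N^{3/2}e_N$ therefore satisfy $\chi_N\le C\sqrt{\chi_{\lfloor N/2\rfloor}}$, and by induction $\chi_N\le C$.

Finally, apply (14) with this $a$, with $z=\hat u$ and with $H=N^{1/4}$. Every term on the right is at most $CN^{-3/4}$. ∎

One-dimensional problems show that the exponent $3/4$ cannot be improved by monotone schedules, and that Theorem 3.3 needs its hypothesis on $h$.

**Theorem 4.2.** *Take $d=d'=1$, $f=0$ and $\alpha=\beta=\lambda=\mu=1$. Let $(t_n)$ be any positive sequence.*

*(a) For $0<\omega\le1$, let $g=\operatorname{ind}_{[-1,1]}$, $h=|\cdot|$, $A=\omega$ and $(u_0,v_0)=(1,0)$. Let $\varepsilon_n$ be the supremum over $\omega$ of $F(u_n)-F^*=\omega|u_n|$. If $(t_n)$ is monotone, then $\limsup n^{3/4}\varepsilon_n>0$. If it is constant or non-decreasing, then $\limsup n^{1/2}\varepsilon_n>0$.*

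*(b) Let $h=\operatorname{ind}_{\{0\}}$. For $0<\omega\le1$, consider the problems $(g,A)=(0,\omega)$ and $(g,A)=(\omega|\cdot|,0)$, each started from $(1,0)$ or $(0,1)$. Let $\varepsilon_n$ be the supremum of $\omega|u_n|$ over all these runs. (This quantity is the constraint violation in the first problem and the cost gap in the second.) Then $\limsup n^{5/6}\varepsilon_n>0$.*

In (a), the weight of $g$ has no effect. So the lower bound applies to the algorithm of [1] with arbitrary $(\lambda_n)$ and monotone $(\mu_n)$.

*Proof.* Put $S_n=t_1+\dots+t_n$. In (a), and in the second problem of (b), $|u_k-u_{k-1}|\le\omega t_k$. Choosing $\omega=1/(2S_n+1)$ and $u_0=1$ gives, in both parts,
$$\varepsilon_n\ge1/(4S_n+2).\tag{25}$$
In (a) when neither projection is active, and always in the first problem of (b), a step has the form
$$\begin{pmatrix}u_n\\t_nv_n\end{pmatrix}=\begin{pmatrix}1&-\omega\\\omega&1-2\omega^2\end{pmatrix}\begin{pmatrix}u_{n-1}\\t_nv_{n-1}\end{pmatrix}.$$
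This matrix has determinant $1-\omega^2$, and its smallest singular value is at least $1-2\omega^2$.

(a) Put $s_n=\min\{t_1,t_n\}$ and $c_0=\min\{1,1/t_1\}$. For monotone $(t_n)$, both $1/s_n$ and $t_n/s_n$ are non-decreasing. Let
$$J_n=\|(u_{n-1},t_nv_{n-1})\|/s_n.$$
Then $J_1\ge c_0$ and $J_{n+1}\ge\|(u_n,t_nv_n)\|/s_n$. If a projection is active at step $n$, then $|u_n|=1$ or $|v_n|=1$, so $J_{n+1}\ge c_0$. Otherwise $J_{n+1}\ge(1-2\omega^2)J_n$.

Take an integer $k\ge2$, and set $\omega=1/(2k)$ and $N=k^2$. Then $J_n\ge c_0/2$ for all $n\le N$.

Suppose that $|u_n|<b:=c_0s_N/20$ for $N-k\le n\le N$. For $N-k\le n<N$ we then have
$$t_{n+1}|v_n|\ge9b,\qquad t_{n+1}|v_{n+1}-v_n|\le3b,$$
so $v_n$ keeps its sign. As $b<1$, the primal projection is inactive on these steps. Hence $|u_N-u_{N-k}|\ge9k\omega b>2b$, which is a contradiction. We conclude that
$$\max_{k^2-k\le n\le k^2}\varepsilon_n\ge\frac{c_0\,s_{k^2}}{40k}.$$

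For non-decreasing $(t_n)$ we have $s_n=t_1$, and the claim follows. For non-increasing $(t_n)$, the assumption $\varepsilon_n=o(n^{-3/4})$ would give $t_n=o(n^{-1/4})$. Then $S_n=o(n^{3/4})$, which contradicts (25).

(b) Let $(u_n,v_n)$ and $(\tilde u_n,\tilde v_n)$ be the runs from $(1,0)$ and $(0,1)$ for the first problem. The determinant above gives $u_n\tilde v_n-\tilde u_nv_n=(1-\omega^2)^n$. Therefore
$$|u_n\tilde u_{n+1}-u_{n+1}\tilde u_n|=t_{n+1}\,\omega\,(1-\omega^2)^n.$$
The left side is at most $2\varepsilon_n\varepsilon_{n+1}/\omega^2$. Taking $\omega=(2n)^{-1/2}$, we find
$$t_{n+1}\le4(2n)^{3/2}\varepsilon_n\varepsilon_{n+1}.$$
If $\varepsilon_n=o(n^{-5/6})$, then $t_n=o(n^{-1/6})$ and $S_n=o(n^{5/6})$. This again contradicts (25). ∎

## 5. Approximation of the Pareto frontier

As in [1], the Pareto frontier is the graph of
$$\varphi(\tau_1,\tau_2)=\inf\{f(u):\ g(u)\le\tau_1,\ h(Au)\le\tau_2\}.$$
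Since $\varphi(\tau_1,\tau_2)\ge F^*-\lambda\tau_1-\mu\tau_2$, every $u\in\operatorname{dom}g$ satisfies
$$0\le f(u)-\varphi\big(g(u),h(Au)\big)\le F(u)-F^*.\tag{26}$$

Lemma 3.2 accepts any dual starting point, and property (18) survives small Lipschitz changes of $F$. The penalty parameters can therefore be changed between cycles.

**Theorem 5.1.** *In addition to the assumptions of Section 1, let $\operatorname{dom}g$ have diameter at most $R$, and let $g$ be $\rho_g$-Lipschitz on it. Let $(\lambda(r),\mu(r))$, $0\le r\le1$, be positive parameters with $\mu(r)\le\bar\mu$ and*
$$\rho_g|\lambda(r)-\lambda(r')|+\rho\|A\|\,|\mu(r)-\mu(r')|\le\Lambda|r-r'|.$$
*Write $F_r$ for the corresponding cost. Run $T+1$ cycles of size $T$, using the parameters at $r=k/T$ in cycle $k=0,\dots,T$. Then every iterate $u_n$ of a cycle $k\ge1$ satisfies*
$$F_r(u_n)-\min F_r\le\frac CT\Big(\frac{R^2}\alpha+\frac{\bar\mu^2\rho^2}\beta+\alpha\Lambda^2\Big)\qquad\text{for all }r\in\Big[\frac{k-1}T,\frac kT\Big].$$
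*The run has $N=2T(T+1)$ steps. In particular, all these iterates give points within $O(N^{-1/2})$ of the Pareto frontier.*

*Proof.* Normalize every cycle with the same $s>\max\{R,\ 2\bar\mu\rho\sqrt{\alpha/\beta},\ \alpha\Lambda\}$. Then $\operatorname{dom}g$ has diameter at most $1$, and $F_r-F_{r'}$ is $|r-r'|$-Lipschitz on it.

By Lemma 3.1, cycle $k-1$ ends at a point that is $(K_0,T)$-settled for $F_{(k-1)/T}$. Since $\|u-z\|\le\|u-z\|^{1/2}$ on $\operatorname{dom}g$, this point is $(K_0+1,T)$-settled for $F_{k/T}$. Lemma 3.2 then bounds the gap for $F_{k/T}$ by $C/T$ throughout cycle $k$.

Replacing $k/T$ by $r$ changes the gap by at most $1/T$. Undo the normalization and apply (26). ∎

## 6. Conclusions

For a Lipschitz penalty $h$ and a bounded set of minimizers, one fixed schedule of weights makes every iterate of the primal-dual algorithm accurate to the optimal order $1/n$. Monotone continuation has the sharp worst-case exponent $3/4$, and a constant scale cannot exceed the exponent $1/2$. Under the additional hypotheses of Theorem 5.1, cycles of equal size keep every iterate after the first cycle close to the Pareto frontier during a parameter sweep.

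The results have some limits. The cyclic schedule violates the summability condition of [1], and we do not prove that $(u_n)$ converges to a single minimizer. We do not know whether a logarithmic loss is necessary when $\hat U$ is unbounded. Theorem 5.1 concerns a sweep with cyclic scales, and not the plain monotone sweep discussed at the end of [1]. Finally, the constants have not been optimized and the schedule has not been tested numerically.

## References

[1] I. Loris, S. Rebegoldi, Convergence analysis of a primal-dual optimization-by-continuation algorithm, arXiv:2311.09123.

[2] E. Hale, W. Yin, Y. Zhang, Fixed-point continuation for $\ell_1$-minimization: methodology and convergence, SIAM J. Optim. 19 (2008) 1107–1130.

[3] J.-B. Fest, T. Heikkilä, I. Loris, S. Martin, L. Ratti, S. Rebegoldi, G. Sarnighausen, On a fixed-point continuation method for a convex optimization problem, arXiv:2212.12256.

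[4] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120–145.

[5] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl. 158 (2013) 460–479.

[6] B. C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, Adv. Comput. Math. 38 (2013) 667–681.

[7] A. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[8] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, arXiv:1808.02901.

[9] A. Chambolle, T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, Math. Program. 159 (2016) 253–287.

[10] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016.

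[11] H. Lu, J. Yang, On the infimal sub-differential size of primal-dual hybrid gradient method and beyond, arXiv:2206.12061.

[12] H. Li, Z. Lin, Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis, J. Sci. Comput. 79 (2019) 671–699.

[13] Q. Tran-Dinh, Y. Zhu, Non-stationary first-order primal-dual algorithms with faster convergence rates, SIAM J. Optim. 30 (2020) 2866–2896.

[14] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

[15] T. Goldstein, M. Li, X. Yuan, E. Esser, R. Baraniuk, Adaptive primal-dual hybrid gradient methods for saddle-point problems, arXiv:1305.0546.

[16] D. A. Lorenz, Q. Tran-Dinh, Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence, arXiv:1801.03765.

[17] S. Bartels, M. Milicevic, Alternating direction method of multipliers with variable step sizes, arXiv:1704.06069.

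[18] Y. Zhang, D. Rybin, Z.-Q. Luo, Finite horizon optimization: framework and applications, arXiv:2412.21068.

[19] P. Jain, D. Nagaraj, P. Netrapalli, Making the last iterate of SGD information theoretically optimal, SIAM J. Optim. 31 (2021) 1108–1130.

[20] M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.

[21] G. Kornowski, O. Shamir, Gradient descent's last iterate is often (slightly) suboptimal, arXiv:2604.13870.

[22] K.-O. Widman, Hölder continuity of solutions of elliptic systems, Manuscripta Math. 5 (1971) 299–308.

[23] I. Loshchilov, F. Hutter, SGDR: stochastic gradient descent with warm restarts, ICLR 2017.

[24] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[25] K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610.
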